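# Agnostic learning of tournament and crowdsourcing matrices in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe on average $\lambda$ noisy responses per entry of an arbitrary $n\times n$ matrix of probabilities. We wish to estimate it as accurately as the best matrix that becomes monotone in both directions once its rows and columns are reordered. This benchmark contains the strongly stochastically transitive (SST) model for tournaments and the bi-isotonic model for crowdsourcing. Up to logarithmic factors, exhaustive search has excess squared Frobenius loss $n/\lambda$, whereas the best known polynomial-time guarantee is $n^{3/2}\lambda^{-1/2}$. We construct a polynomial-time estimator with leading constant $1+\varepsilon$ and excess loss $n^{6/5}\lambda^{-4/5}$. We prove that low-degree polynomials cannot improve this rate, whatever the leading constant. Against matrices with $K\ge5$ distinct values, the matching rate is the smaller of this quantity and $n\sqrt K/\lambda$. Since faster algorithms exist when the model holds exactly, this is evidence that misspecification has a polynomial computational price.

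## 1 Introduction

Many ranking problems amount to estimating a matrix $\theta$ of probabilities. In a tournament, $\theta_{ij}$ is the chance that player $i$ wins against player $j$. In crowdsourcing, it is the chance that worker $i$ solves task $j$. Permutation-based models [1, 2, 3] assume only that $\theta$ is monotone along unknown orders of its rows and columns. They were introduced because parametric models often fit such data poorly.

These models are statistically cheap: with $\lambda$ observations per entry, the minimax squared Frobenius risk is of order $n/\lambda$ [2, 4]. Here and in the rest of the introduction we omit logarithmic factors. In polynomial time, the spectral rate $n^{3/2}\lambda^{-1/2}$ [2] has been improved to $n^{5/4}\lambda^{-3/4}$ [4] and then to $n^{7/6}\lambda^{-5/6}$ [5, 6]. When $\theta$ takes $K$ values, the rate $Kn/\lambda$ is attainable [7].

### 1.1 Competing with the best monotone matrix

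These improvements all assume that $\theta$ belongs to the model exactly. A few specialized workers, or a few non-transitive triples of players, break this assumption. We therefore let $\theta$ be arbitrary and look for an oracle inequality
$$
\mathbb E\|\hat\theta-\theta\|^2\le A\min_{M}\|M-\theta\|^2+\text{remainder},\tag{1}
$$
where $M$ ranges over the model and $\|\cdot\|$ is the Frobenius norm.

Without computational constraints, misspecification is harmless. Least squares over a net of the model, whose size is controlled by [8], has remainder $n/\lambda$. To our knowledge, the best remainder in polynomial time is still the spectral one, $n^{3/2}\lambda^{-1/2}$ [9, 10]. This leaves two questions.

(a) Can a polynomial-time estimator beat the spectral remainder in (1)?

(b) What is the best efficient remainder, and is it the same as when the model is correct?

### 1.2 Our contribution

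We answer (a) positively with the remainder $n^{6/5}\lambda^{-4/5}$, for $A$ arbitrarily close to $1$. We answer (b) in the low-degree framework by a matching lower bound, valid for every constant $A$. In terms of sample size, an excess loss $\delta$ per entry is thus reached with $n/\delta^{5/4}$ observations. The spectral bound requires $n/\delta^2$, and exhaustive search requires $n/\delta$.

Our algorithm alternates between denoising and rounding to the model. The main structural result is that the error of any monotone fit is essentially a sum of low-rank blocks. The difficult blocks lie near the jumps of the fit, and blocks in the same rows or columns share their singular subspaces. A semidefinite program exploits this sharing without knowing the subspaces.

### 1.3 Organization and notation

Section 2 sets up the problem and Section 3 states the results. Sections 4 and 5 describe the algorithm, and Section 6 discusses related work. Proofs are in the appendix.

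We write $\|\cdot\|$ for Euclidean and Frobenius norms, $d(\cdot,\cdot)$ for the corresponding distance to a set, and $\|\cdot\|_{\rm op}$ for the operator norm. The oscillation $\operatorname{osc}(g,B)$ is $\max_B g-\min_B g$. We set $\ell=\log(2n)$. The letters $c,C$ denote positive numerical constants, and $x\lesssim y$ means $x\le Cy$.

## 2 Preliminaries

### 2.1 Problem formulation

Let $n\ge2$, $\lambda\in[1/n,1]$ and $\theta\in[0,1]^{n\times n}$. As in [4], we observe a $\mathrm{Poisson}(\lambda n^2)$ number of i.i.d. triples $(i_t,j_t,Y_t)$. The position $(i_t,j_t)$ is uniform on $[n]^2$, and the response $Y_t\in[0,1]$ has conditional mean $\theta_{i_tj_t}$.

Let $\mathbb B$ be the set of matrices $M_{ij}=G_{y_iz_j}$, where $y,z$ are permutations of $[n]$ and $G\in[0,1]^{n\times n}$ is nondecreasing in both indices.

A *tournament matrix* satisfies $M_{ij}+M_{ji}=1$. The SST class $\mathbb S\subset\mathbb B$ consists of the tournament matrices that, for some ordering of the players, are nondecreasing in the row index, and hence nonincreasing in the column index. We write $\mathbb B_K$ and $\mathbb S_K$ for the members of these classes with at most $K$ distinct values.

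### 2.2 Reduction to improper estimation

An estimator is *proper* if it takes values in the model, and so comes with a ranking. The next result shows that this requirement costs only a constant factor.

**Proposition 2.1.** *Given $X\in[0,1]^{n\times n}$, one can compute in polynomial time:*

1. *a matrix $M\in\mathbb B$ with $\|M-X\|\le14\,d(X,\mathbb B)$;*
2. *a matrix $M\in\mathbb B_K$ with $\|M-X\|\le29\,d(X,\mathbb B_K)$;*
3. *if $X$ is a tournament matrix, a matrix $M\in\mathbb S$ with $\|M-X\|\le14\,d(X,\mathbb B)$.*

## 3 Main results

### 3.1 Low-degree lower bound

For the lower bound we take Bernoulli responses. The data then reduce to the numbers of zeros and of ones observed at each position. An estimator has *degree $D$* if each of its entries is a polynomial of degree at most $D$ in these counts. Failure at polylogarithmic degree is a standard form of evidence for computational hardness [11].

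**Theorem 3.1.** *Let $A\ge1$, $D\ge1$ and $K\ge5$. There is a prior on tournament matrices $\theta$ under which every estimator of degree $D$, even one designed for this prior, satisfies*
$$
\mathbb E\|\hat\theta-\theta\|^2\ \ge\ A\,\mathbb E\,d(\theta,\mathbb S_K)^2+\frac{c}{A^6D^8}\,\frac n\lambda\,\min\big\{\sqrt K,\ (n\lambda)^{1/5}\big\}.
$$

The bound also holds against the larger classes $\mathbb B_K$, $\mathbb S$ and $\mathbb B$. For the last two, taking $K$ large gives the rate $n^{6/5}\lambda^{-4/5}$.

### 3.2 Oracle inequalities in polynomial time

**Theorem 3.2.** *Let $\varepsilon\in(0,1]$ and $1\le K\le n^2$. The estimator of Section 4 runs in time polynomial in $n$, $1/\varepsilon$ and the sample size. For every $\theta\in[0,1]^{n\times n}$,*
$$
\mathbb E\|\hat\theta-\theta\|^2\le(1+\varepsilon)\,d(\theta,\mathbb B_K)^2+C\varepsilon^{-11}\ell^{8}\,\frac{n\sqrt K}{\lambda}.
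$$
*The same bound holds for the loss itself with probability at least $1-n^{-2}$.*

Choosing $K=\lceil(n\lambda)^{2/5}\rceil$ gives our main result.

**Corollary 3.3.** *For every $\varepsilon\in(0,1]$, there is a polynomial-time estimator such that, for every $\theta\in[0,1]^{n\times n}$,*
$$
\mathbb E\|\hat\theta-\theta\|^2\le(1+\varepsilon)\,d(\theta,\mathbb B)^2+C\varepsilon^{-11}\ell^{8}\,\frac{n^{6/5}}{\lambda^{4/5}}.
$$
*There is also a polynomial-time estimator $\hat M\in\mathbb B$ with*
$$
\mathbb E\|\hat M-\theta\|^2\lesssim d(\theta,\mathbb B)^2+\ell^8n^{6/5}\lambda^{-4/5}.
$$
*If $\theta$ is a tournament matrix, one can take $\hat M\in\mathbb S$.*

For fixed $A>1$ and polylogarithmic $D$, these bounds match Theorem 3.1 up to logarithmic factors, for all $K\ge5$ and all $\lambda\in[1/n,1]$.

## 4 Description of the algorithm

### 4.1 Intuition behind the rate

Suppose that the current fit splits the rows into $K$ groups $I$ and the columns into $K$ groups $J$, each of size $n/K$. The orders inside the groups are unknown. On a block $I\times J$, the error of the fit then resembles $a_{IJ}u_Iv_J^\top$, where $u_I$ and $v_J$ encode the hidden orders.

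A separate singular value decomposition costs $n/(K\lambda)$ on each block, hence $nK/\lambda$ in total. However, $u_I$ does not depend on $J$, and $v_J$ does not depend on $I$. For a noise matrix $W$, the sum $\sum_{I,J}(u_I^\top W_{IJ}v_J)^2$ is therefore one bilinear form in the vectors $(u_I\otimes u_I)_I$ and $(v_J\otimes v_J)_J$. A spectral bound on this form gives $n\sqrt K/\lambda$. Balancing it with the quantization error $n^2/K^2$ leads to $K=(n\lambda)^{2/5}$.

In general, rows and columns are misplaced at many different scales. We handle each pair of scales separately and keep only the blocks near the jumps of the current fit.

### 4.2 Subsampling and parameters

Let $m=\lceil\log_2n\rceil+1$ and $s=(1-e^{-\lambda/m})^{-1}$, so that $1\le s\le2m/\lambda$. Assign each observation to one of $m$ rounds uniformly at random. Let $Y^{(k)}_{ij}$ be $s$ times the average response at $(i,j)$ in round $k$, or $0$ if there is none. Then
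$$
Y^{(k)}=\theta+W^{(k)},\qquad \mathbb EW^{(k)}_{ij}=0,\qquad |W^{(k)}_{ij}|\le s,\qquad \operatorname{Var}W^{(k)}_{ij}\le s,\tag{2}
$$
with independence over $i,j,k$. For sufficiently large numerical constants $C_0$ and $C_1\ge4$, chosen in this order, set
$$
L=\lceil C_1\varepsilon^{-2}\rceil,\qquad \Lambda=C_0L\ell^3,\qquad \Psi=sn\sqrt K.
$$

### 4.3 Plateaus and envelopes

Let $f$ be a nondecreasing sequence of length at most $n$. A *plateau* is a maximal interval on which $f$ is constant. Let $w_f(i)$ be the distance from $i$ to the nearer end of its plateau, and put
$$
B_f(i)=\{i':|i'-i|\le w_f(i)/L\}.
$$

We partition each plateau as follows. Its ends are singletons. For each power of two $b$, the points with $b\le w_f(i)<2b$ form at most two intervals of at most $b$ points. We cut each of these into at most $L$ intervals of diameter at most $b/L$.

Let $V(f)$ be the space of sequences that are constant on every piece. The piece containing $i$ lies inside $B_f(i)$. If $f$ has at most $K$ values, then $\dim V(f)\lesssim KL\ell$.

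Now let $F\in\mathbb B_K$ be the current fit, with rows and columns relabelled so that $F$ is nondecreasing in both indices. For a power of two $r$, let $\mathcal D_r$ be the partition of $[n]$ into consecutive *cells* of length $r$, the last one possibly shorter. Let $r_0$ be the smallest power of two with $r_0\ge s\sqrt K$. The *scales* are the powers of two in $[r_0,n]$. At every scale, $|\mathcal D_r|\le2n/r$.

For a cell $I$ with first and last elements $p,p'$, let $\Pi_I$ be the orthogonal projector onto $V(F_{p\cdot})+V(F_{p'\cdot})$. For scales $r\le r'$, the *envelope* is
$$
\mathcal E_{r,r'}=\big\{(I,J)\in\mathcal D_r\times\mathcal D_{r'}:\ w_{F_{\cdot q}}(i)<2Lr\text{ for some }i\in I\text{ and some end }q\text{ of }J\big\}.
$$
For a given $q$, the indices with $w_{F_{\cdot q}}(i)<2Lr$ are covered by $2K$ intervals of length $2Lr$. Each such interval meets at most $2L+1$ cells. Hence
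$$
\text{each }J\text{ belongs to at most }12KL\text{ pairs of }\mathcal E_{r,r'}.\tag{3}
$$

### 4.4 The set of admissible residuals

Fix scales $r\le r'$ and define the weights
$$
\alpha_I=|\{J:(I,J)\in\mathcal E_{r,r'}\}|+12KL\,r/r'.
$$
Consider a family $X=(X_{IJ})_{(I,J)\in\mathcal E_{r,r'}}$, where $X_{IJ}$ is a symmetric matrix with rows and columns indexed by $I\times J$.

We rearrange this family into one matrix $\mathcal T(X)$. Its rows are indexed by triples $(I,i,i')$ with $i,i'\in I$, and its columns by triples $(J,j,j')$ with $j,j'\in J$. The corresponding entry is
$$
\alpha_I^{-1/2}X_{IJ}[(i,j),(i',j')]
$$
if $(I,J)\in\mathcal E_{r,r'}$ and $(i,j)\ne(i',j')$, and zero otherwise.

We impose three conditions on a matrix $Z\in\mathbb R^{n\times n}$.

- **(Z1)** For every power of two $b\le2n$ and all $I,J\in\mathcal D_b$, we have $|\sum_{I\times J}Z_{ij}|\le\Lambda sb$.
- **(Z2)** For every scale $r$ and every $I\in\mathcal D_r$, we have $\|Z_{I\cdot}\Pi_I\|_{\rm op}^2\le\Lambda sr\sqrt K$.
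- **(Z3)** For all scales $r\le r'$, there is a family $X$ such that $X_{IJ}\succeq\operatorname{vec}(Z_{IJ})\operatorname{vec}(Z_{IJ})^\top$, the diagonal entries of every $X_{IJ}$ are at most $s^2$, and $\|\mathcal T(X)\|_{\rm op}\le\Lambda sr'$.

Let $\mathcal Z(F)$ be the set of $Z$ that satisfy these conditions and whose transpose satisfies the conditions built from $F^\top$. This set is compact, convex and symmetric about $0$.

### 4.5 The estimator

> **Algorithm.** Set $F_0=0$. For $k=1,\dots,m$:
>
> 1. Let $\hat Z$ be the Euclidean projection of $Y^{(k)}-F_{k-1}$ onto $\mathcal Z(F_{k-1})$.
> 2. Let $\hat\theta_k$ be $Y^{(k)}-\hat Z$ with its entries clipped to $[0,1]$.
> 3. Round $\hat\theta_k$ to $F_k\in\mathbb B_K$ by Proposition 2.1(2).
>
> Return $\hat\theta=\hat\theta_m$.

**Computational complexity.** By Schur complements, Step 1 is a semidefinite program of polynomial size. Its feasible set is polynomially bounded and contains a ball of inverse polynomial radius around the point $Z=0$, $X_{IJ}=(s^2/2)\,\mathrm{Id}$. The projection can therefore be computed within Frobenius distance $1$ in polynomial time. This accuracy suffices for the analysis.

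## 5 Rounding to a monotone matrix

We now describe the procedure of Proposition 2.1. For two rows of $X$, let
$$
u(i,i')=\|(X_{i\cdot}-X_{i'\cdot})_+\|,\qquad v(i,i')=\min\{u(i,i'),u(i',i)\}.
$$
The quantity $v(i,i')$ measures how far the two rows are from being comparable.

Go through the pairs by decreasing $v$. Whenever both rows are still unmatched, match them and set $\rho_i=\rho_{i'}=v(i,i')$. A row left unmatched receives $\rho_i=0$.

Then run quicksort, always taking as pivot a row $k$ with the smallest $\rho$ in the current set. Place $i$ before $k$ if $u(i,k)\le u(k,i)$, and after $k$ otherwise. Order the columns in the same way.

Finally, apply isotonic regression to each column along the row order, and then to each row along the column order. This gives part 1 of Proposition 2.1. Appendix C gives the modifications for parts 2 and 3.

## 6 Extensions and discussion

### 6.1 Connection to the well-specified problem

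In a well-specified model, any two rows are comparable entrywise, so their difference is visible in row sums. The algorithms of [4, 5, 6, 7] rely on this fact.

Our hard instance starts from a sparse monotone signal and centers its three latent factors. This changes only a small fraction of the signal's energy, but removes the mean effect on row and column sums. The resulting exponent $6/5$ exceeds the exponent $7/6$ that is attainable under the model [6].

Theorem 3.2 is also informative when the model is correct. For $\theta\in\mathbb B_K$, it improves the factor $K$ of [7] to $\sqrt K$. Up to logarithms, it beats the bound of [6] as well when $K\ll(n\lambda)^{1/3}$.

### 6.2 Related techniques

Localizing the uncertain entries iteratively is common to [5, 6, 7], and envelopes around a level set appear in [7]. Condition (Z3) adapts the Cauchy–Schwarz and flattening argument for third-order tensors of [12, 13]. Constraining the residual to look like noise is the principle of the Dantzig selector [14].

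The partition in Section 4.3 is a version of Birgé's geometric histogram [15]. Quicksort with inconsistent comparisons is studied in [16]. The lower bound uses the cumulant method of Schramm and Wein [11], which we rederive for Poisson counts.

### 6.3 Limitations

Theorem 3.1 concerns low-degree polynomials and is not a lower bound for all polynomial-time algorithms. The leading constant $1+\varepsilon$ is obtained by an improper estimator, and our proper estimator has a large numerical constant. We have not optimized the logarithmic factors or the running time.

## Appendix A. General analysis of the algorithm

The analysis rests on two lemmas. The first, proved in Appendix E, states that the noise is admissible.

**Lemma A.1.** *If $F\in\mathbb B_K$ is fixed and $W$ has independent entries satisfying (2), then $W\in\mathcal Z(F)$ with probability at least $1-n^{-3}$.*

The second, proved in Appendix B, states that admissible matrices have little correlation with the error of the fit, after a small modification of this error.

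**Lemma A.2.** *Let $F\in\mathbb B_K$, $M\in\mathbb B$ and $e=\|M-F\|$. There is a matrix $M'$ such that*
$$
\|M'-M\|^2\lesssim \frac{e^2}L+\Psi,\qquad \sup_{Z\in\mathcal Z(F)}|\langle Z,M'-F\rangle|\lesssim\frac{e^2}L+L^5\ell^7\Psi.
$$

**Proof of Theorem 3.2.** The fit $F_{k-1}$ is independent of $W^{(k)}$. By Lemma A.1, with probability at least $1-mn^{-3}\ge1-n^{-2}$, we have $W^{(k)}\in\mathcal Z(F_{k-1})$ for every $k$. We work on this event.

Let $M$ be a nearest point to $\theta$ in $\mathbb B_K$. Put $e_*=\|M-\theta\|$ and $e_k=\|F_k-\theta\|$. Since $F_k\in\mathbb B_K$, we have $e_*\le e_k$ and hence $\|M-F_k\|\le2e_k$.

Consider round $k$. Write $F=F_{k-1}$, $W=W^{(k)}$ and $\tilde\theta=Y^{(k)}-\hat Z$, so that $\tilde\theta-\theta=W-\hat Z$. The variational inequality for the projection gives $\langle\tilde\theta-F,W-\hat Z\rangle\le0$. Let $M'$ be given by Lemma A.2, and let $S$ be the supremum appearing there. Then
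$$
\begin{aligned}
\|\tilde\theta-\theta\|^2&=\langle\tilde\theta-F,W-\hat Z\rangle+\langle F-M',W-\hat Z\rangle+\langle M'-\theta,\tilde\theta-\theta\rangle\\
&\le2S+\|M'-\theta\|\,\|\tilde\theta-\theta\|.
\end{aligned}
$$
Thus $\|\tilde\theta-\theta\|\le\|M'-\theta\|+\sqrt{2S}$. Clipping does not increase the error. For $C_1$ large enough, we obtain
$$
\|\hat\theta_k-\theta\|\le e_*+\frac{\varepsilon}{600}e_{k-1}+\xi,\qquad \xi=C\sqrt{L^5\ell^7\Psi}\ge1.\tag{4}
$$
The term $\xi$ also absorbs the numerical error of Step 1.

By Proposition 2.1(2),
$$
e_k\le30\|\hat\theta_k-\theta\|+29e_*\le\tfrac12e_{k-1}+59e_*+30\xi.
$$
As $e_0\le n$, it follows that $e_{m-1}\le1+118e_*+60\xi$. A last application of (4) yields
$$
\|\hat\theta-\theta\|\le(1+\varepsilon/5)e_*+3\xi.
$$
By Young's inequality, $\|\hat\theta-\theta\|^2\le(1+\varepsilon)e_*^2+C\xi^2/\varepsilon$. Since $L\lesssim\varepsilon^{-2}$ and $\Psi\lesssim\ell n\sqrt K/\lambda$, this is the stated bound. Outside the event, the loss is at most $n^2$, which adds at most $1$ to its expectation. ∎

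**Proof of Corollary 3.3.** Rounding entries to a regular grid gives $d(\theta,\mathbb B_K)\le d(\theta,\mathbb B)+n/K$. For $K=\lceil(n\lambda)^{2/5}\rceil$, both $n^2/K^2$ and $n\sqrt K/\lambda$ are at most $Cn^{6/5}\lambda^{-4/5}$. Apply Theorem 3.2 with $\varepsilon/3$, followed by Young's inequality.

Applying Proposition 2.1(1) to $\hat\theta$ gives
$$
\|\hat M-\theta\|\le15\|\hat\theta-\theta\|+14\,d(\theta,\mathbb B).
$$
For a tournament, first replace $\hat\theta_{ij}$ by $(\hat\theta_{ij}+1-\hat\theta_{ji})/2$, which does not increase the error. Then use Proposition 2.1(3). ∎

## Appendix B. Proofs of the intermediary results

### B.1 Monotone sequences

**Lemma B.1.** *For nondecreasing sequences $f,g$ of the same length,*
$$
d(g,V(f))^2\le\sum_i\operatorname{osc}(g,B_f(i))^2\le\frac{64}L\|g-f\|^2.
$$

**Proof.** The first inequality holds because the piece containing $i$ lies in $B_f(i)$. For the second, it suffices to treat one plateau $[p,p']$. After subtracting a constant, we may assume that $f=0$ there.

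Let $b$ be a power of two for which $S_b=\{i:b\le w_f(i)<2b\}$ is nonempty. Put $b'=\lceil b/2\rceil$ and $\Omega_b=g(p'-b')-g(p+b')$.

Since $L\ge4$, every $i\in S_b$ satisfies $B_f(i)\subset[p+b',p'-b']$. A given pair of consecutive points lies in $B_f(i)$ for at most $4b/L$ such indices. The oscillations are therefore each at most $\Omega_b$, and their sum is at most $4b\Omega_b/L$. Hence
$$
\sum_{i\in S_b}\operatorname{osc}(g,B_f(i))^2\le\frac{4b}L\Omega_b^2\le\frac{8b}L\big[g_-(p+b')^2+g_+(p'-b')^2\big].
$$
The negative part $g_-$ is nonincreasing, so
$$
b\,g_-(p+b')^2\le4\sum_{b/4<t\le b'}g_-(p+t)^2.
$$
Each $t$ occurs for at most two values of $b$. The left sides thus sum to at most $8\|g_-\|^2$. The same argument applies to $g_+$. ∎

### B.2 The spectral certificate

**Lemma B.2.** *Let $Z\in\mathcal Z(F)$ and let $r\le r'$ be scales. For any vectors $u_I\in\mathbb R^I$ and $v_J\in\mathbb R^J$ of norm at most $1$,*
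$$
\sum_{(I,J)\in\mathcal E_{r,r'}}(u_I^\top Z_{IJ}v_J)^2\lesssim\Lambda L\Psi.
$$

**Proof.** By (Z3), the sum is at most $\sum_{(I,J)}(u_I\otimes v_J)^\top X_{IJ}(u_I\otimes v_J)$.

By (3), $|\mathcal E_{r,r'}|\le24KLn/r'$. As $r'\ge s\sqrt K$, the diagonal entries contribute at most $s^2|\mathcal E_{r,r'}|\le24L\Psi$.

The other entries contribute $x^\top\mathcal T(X)x'$, where $x=(\sqrt{\alpha_I}\,u_I\otimes u_I)_I$ and $x'=(v_J\otimes v_J)_J$. We have
$$
\|x\|^2\le\sum_I\alpha_I\le48KLn/r',\qquad \|x'\|^2\le2n/r'.
$$
This contribution is thus at most $\Lambda sn\sqrt{96KL}$. ∎

### B.3 Proof of Lemma A.2

We label rows and columns so that $F$ is nondecreasing, and write $M_{ij}=G_{y_iz_j}$ with $G$ nondecreasing.

**Step 1: decomposition.** Define $G^y_{ij}=G_{y_ij}$ and $G^z_{ij}=G_{iz_j}$. Sorting a vector can only bring it closer to a nondecreasing vector.

Sorting the entries within each row of $M$ gives $G^y$. Sorting within each column of $M$ gives $G^z$, and sorting within each column of $G^y$ gives $G$. These three matrices are therefore within distance $e$ of $F$. Write
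$$
M=G+\Delta_1+\Delta_2+\Delta_3,\qquad \Delta_1=G^y-G,\qquad\Delta_2=G^z-G.
$$
Then $\|\Delta_1\|,\|\Delta_2\|\le2e$. Moreover,
$$
\Delta_3(i,j)=\Delta_1(i,z_j)-\Delta_1(i,j)=\Delta_2(y_i,j)-\Delta_2(i,j),\tag{5}
$$
so that $\|\Delta_3\|\le4e$.

**Step 2: anchors.** Call row $i$ *mobile* if $|y_i-i|\ge r_0$. Its scale is the power of two $r$ with $r\le|y_i-i|<2r$.

For $I\in\mathcal D_r$, let $R_I$ be the set of rows of $I$ with scale $r$. We regard cells of different scales as distinct, so the sets $R_I$ partition the mobile rows.

The *anchor* $p_i$ of $i\in R_I$ is the last element of $I$ if $y_i>i$, and the first one otherwise. It lies between $i$ and $y_i$. Define mobile columns, the sets $C_J$ and the anchors $q_j$ in the same way from $z$.

With $F^y_{ij}=F_{y_ij}$, we have $\|F^y-F\|\le\|F^y-G^y\|+\|G^y-F\|\le2e$. The row $F_{p_i\cdot}$ lies entrywise between $F_{i\cdot}$ and $F_{y_i\cdot}$. It follows that
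$$
\sum_{i\text{ mobile}}\Big(\|G_{i\cdot}-F_{p_i\cdot}\|^2+\|G_{y_i\cdot}-F_{p_i\cdot}\|^2\Big)\le18e^2.\tag{6}
$$
The analogous bound holds for columns.

**Step 3: shared subspaces.** Let $g:[n]\to[0,1]$ be nondecreasing, and put $a_i=g(y_i)-g(i)$. On the rows of $R_I$ with a given anchor $p$, write
$$
a_i=[g(y_i)-g(p)]-[g(i)-g(p)].
$$
Both brackets have absolute value at most $|a_i|$. The first is nondecreasing when these rows are ordered by $y_i$, and the second when they are ordered by $i$.

Apply Lemma B.1 with $f=0$ to both brackets, for each of the at most two anchors. We obtain a subspace $U_I\subset\mathbb R^{R_I}$ of dimension at most $CL\ell$, *which does not depend on $g$*, such that
$$
d(a_{R_I},U_I)^2\lesssim\|a_{R_I}\|^2/L.
$$
The rows that are not mobile satisfy
$$
\sum_{i\text{ not mobile}} a_i^2\le\sum_i\operatorname{osc}\big(g,[i-r_0,i+r_0]\cap[n]\big)\le2r_0.
$$

Let $P_I$ be the orthogonal projector onto $U_I$. Let $P$ be the direct sum of the $P_I$, extended by zero on the other rows. Define $Q_J$ and $Q$ likewise for columns.

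Take for $g$ each column of $G$ and sum the bounds above. Since $nr_0\le2\Psi$,
$$
\|\Delta_1-P\Delta_1\|^2\lesssim e^2/L+\Psi.\tag{7}
$$
The same bound holds for $\Delta_2-\Delta_2Q$. By (5), it holds for $\Delta_3-P\Delta_3$ and $\Delta_3-\Delta_3Q$ too. Consequently,
$$
\|\Delta_3-P\Delta_3Q\|^2\lesssim e^2/L+\Psi.\tag{8}
$$

In the remaining steps, $Z$ is an arbitrary element of $\mathcal Z(F)$.

**Step 4: the terms $\Delta_1$ and $\Delta_2$.** Let $\Delta_1'$ equal $P_I(\Delta_1)_{R_I\cdot}\Pi_I$ on each $R_I$, and zero on the other rows.

For a mobile row $i$, apply Lemma B.1 with $f=F_{p_i\cdot}$ to both $G_{i\cdot}$ and $G_{y_i\cdot}$. By (6), multiplying by the projectors $\Pi_I$ causes a total squared error of at most $Ce^2/L$. Together with (7), this gives
$$
\|\Delta_1-\Delta_1'\|^2\lesssim e^2/L+\Psi.
$$

Each block of $\Delta_1'$ has rank at most $CL\ell$, and $\|\Delta_1'\|\le2e$. By (Z2) and the Cauchy–Schwarz inequality,
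$$
\langle Z,\Delta_1'\rangle^2\lesssim L\ell\,e^2\sum_r\sum_{I\in\mathcal D_r}\|Z_{I\cdot}\Pi_I\|_{\rm op}^2\lesssim L\ell^2\Lambda\Psi e^2.\tag{9}
$$
Transposition gives a matrix $\Delta_2'$ with the same properties.

**Step 5: the term $\Delta_3$.** Consider a block $R_I\times C_J$ with $I\in\mathcal D_r$ and $J\in\mathcal D_{r'}$. If $r\le r'$, keep it when $(I,J)\in\mathcal E_{r,r'}$. If $r>r'$, keep it when $(J,I)$ belongs to the envelope built from $F^\top$. Let $\Delta_3'$ be the restriction of $P\Delta_3Q$ to the kept blocks.

Let $(i,j)$ lie in a discarded block with $r\le r'$, and put $f=F_{\cdot q_j}$. Then $w_f(i)\ge2Lr$, so $y_i\in B_f(i)$. By (5),
$$
|\Delta_3(i,j)|\le\operatorname{osc}(G_{\cdot z_j},B_f(i))+\operatorname{osc}(G_{\cdot j},B_f(i)).
$$
By Lemma B.1 and the column version of (6), the squares of all these entries sum to at most $Ce^2/L$. The case $r>r'$ is symmetric. Multiplying by $P_I$ and $Q_J$ does not increase the norm of a block, so (8) gives
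$$
\|\Delta_3-\Delta_3'\|^2\lesssim e^2/L+\Psi.
$$

Choose orthonormal bases $(u_I^a)_a$ and $(v_J^b)_b$ of the ranges of $P_I$ and $Q_J$. Pad them with zero vectors to a common length of at most $CL\ell$.

The matrix $\Delta_3'$ is a combination of the orthogonal matrices $u_I^a(v_J^b)^\top$ over the kept blocks, and its norm is at most $4e$. Apply Lemma B.2, or its transposed version, to each pair of scales and each $(a,b)$:
$$
\langle Z,\Delta_3'\rangle^2\le16e^2\sum_{r,r'}\sum_{a,b}\sum_{(I,J)\text{ kept}}\big((u_I^a)^\top Zv_J^b\big)^2\lesssim L^3\ell^4\Lambda\Psi e^2.\tag{10}
$$

**Step 6: the term $G-F$.** Let $S\subset[n]^2$ be an upper set. Partition it into maximal dyadic squares, meaning sets $I\times J$ with $I,J\in\mathcal D_b$ for some $b$.

Unless such a square is all of $[n]^2$, its parent meets both $S$ and the complement of $S$. At a given side length, each diagonal of the grid contains at most one such parent. The partition thus has at most $Cn/b$ squares of side $b$. By (Z1),
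$$
\Big|\sum_{(i,j)\in S}Z_{ij}\Big|\lesssim\Lambda sn\ell.
$$
Both $G$ and $F$ are integrals over $[0,1]$ of indicators of upper sets. Hence
$$
|\langle Z,G-F\rangle|\lesssim\Lambda\ell\Psi.\tag{11}
$$

**Conclusion.** Set $M'=G+\Delta_1'+\Delta_2'+\Delta_3'$. Steps 4 and 5 give the bound on $\|M'-M\|^2$. By (9)–(11) and the definition of $\Lambda$,
$$
|\langle Z,M'-F\rangle|\lesssim eL^2\ell^{7/2}\sqrt\Psi+L\ell^4\Psi\lesssim e^2/L+L^5\ell^7\Psi.\qquad∎
$$

## Appendix C. Proof of Proposition 2.1

Let $M$ be a nearest point to $X$ in $\mathbb B$. Put $\delta_i=\|X_{i\cdot}-M_{i\cdot}\|$, so that $\|\delta\|=d(X,\mathbb B)$.

**The row order.** The rows of $M$ form a chain for the entrywise order. Hence $v(i,i')\le\delta_i+\delta_{i'}$, and summing over matched pairs gives $\|\rho\|\le2\|\delta\|$. The greedy rule also ensures that $v(i,i')\le\max(\rho_i,\rho_{i'})$ for every pair.

By the choice of the pivot $k$, a row placed before it satisfies $u(i,k)\le\rho_i$. A row placed after it satisfies $u(k,i')\le\rho_{i'}$. Since $u$ obeys the triangle inequality, $u(i,i')\le\rho_i+\rho_{i'}$ whenever $i$ precedes $i'$ in the output. With $\eta=\rho+\delta$, we deduce that
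$$
i\text{ precedes }i'\ \text{ and }\ M_{i\cdot}\ge M_{i'\cdot}\quad\Longrightarrow\quad\|M_{i\cdot}-M_{i'\cdot}\|\le\eta_i+\eta_{i'}.\tag{12}
$$

We now build a matrix $M'$ that is nondecreasing along the output order and whose rows are rows of $M$. Process the indices by increasing $\eta_i$. Define $M'_{i\cdot}$ by clipping $M_{i\cdot}$ between the rows of $M'$ at the nearest processed indices before and after $i$, when these exist.

We claim that every processed $k$ has a processed witness $k^+$, equal to $k$ or after it, with $M_{k^+\cdot}\le M'_{k\cdot}$. Indeed, a row that is not clipped down is its own witness. A row that is clipped down inherits the witness of its upper neighbor.

If $i$ is clipped down, then $M_{i^+\cdot}\le M'_{i\cdot}\le M_{i\cdot}$ and $\eta_{i^+}\le\eta_i$. By (12), $\|M'_{i\cdot}-M_{i\cdot}\|\le2\eta_i$. Clipping up is symmetric. Therefore
$$
\|X-M'\|\le\|\delta\|+2\|\eta\|\le7\,d(X,\mathbb B).
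$$

**Part 1.** Let $\mathcal P_1$ and $\mathcal P_2$ denote the two isotonic regression steps. We have shown that $\|X-\mathcal P_1X\|\le7\,d(X,\mathbb B)$, and the same holds for $\mathcal P_2$.

Isotonic regression is nonexpansive, preserves entrywise inequalities and fixes constants [17]. Thus $N=\mathcal P_2\mathcal P_1X$ is monotone in both orders and belongs to $\mathbb B$. Moreover,
$$
\|N-X\|\le\|\mathcal P_2\mathcal P_1X-\mathcal P_2X\|+\|\mathcal P_2X-X\|\le14\,d(X,\mathbb B).
$$

**Part 2.** Solve the one-dimensional $K$-means problem on the entries of $N$ by dynamic programming. Replace each entry by its nearest center, breaking ties downwards. This map is nondecreasing, so the result $N'$ lies in $\mathbb B_K$. By optimality,
$$
\|N'-N\|\le d(N,\mathbb B_K)\le15\,d(X,\mathbb B_K).
$$
Adding the bound of part 1 proves the claim.

**Part 3.** Take as column order the reverse of the row order. The isometry $\phi(M)_{ij}=1-M_{ji}$ fixes $X$ and exchanges the two monotonicity constraints. Hence $\|X-\mathcal P_2X\|=\|X-\mathcal P_1X\|$, and the bound on $\|N-X\|$ still holds. The matrix $(N+\phi(N))/2$ belongs to $\mathbb S$ and is no farther from $X$ than $N$. ∎

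## Appendix D. Proof of the lower bound

**The prior.** Set
$$
k=\min\big\{\lfloor(K-1)/4\rfloor,\ \lfloor(n\lambda)^{2/5}\rfloor\big\},\qquad\beta=\frac1{96A},\qquad h^2=\frac{\beta^3\sqrt k}{704\,n\lambda(D+1)^8}.
$$
Then $1\le k\le n$ and $h\le1/(12k)$.

Split the players into $n_1=\lfloor n/2\rfloor$ strong players and $n_2=n-n_1$ weak players. Split each side into $k$ groups of size at most $b=\lceil n/k\rceil\le2n/k$. Write $p(i)\in[k]$ for the group of a strong player $i$, and $q(j)\in[k]$ for that of a weak player $j$.

Draw independent $\mathrm{Bernoulli}(\beta)$ variables $a_{pq}$, $u_i$ and $v_j$. For $i$ strong and $j$ weak, put
$$
X_{ij}=h\,(a_{p(i)q(j)}-\beta)(u_i-\beta)(v_j-\beta),\qquad \theta_{ij}=\tfrac12+h\big(p(i)+q(j)\big)+X_{ij}.
$$
Set $\theta_{ji}=1-\theta_{ij}$, and let all other entries equal $1/2$. Every entry lies in $[1/4,3/4]$.

**Distance to the model.** Define $M$ in the same way, with $h\,a_{p(i)q(j)}u_iv_j$ in place of $X_{ij}$.

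List first the weak players by decreasing $(q(j),v_j)$, and then the strong players by increasing $(p(i),u_i)$, both lexicographically. The rows of $M$ are nondecreasing in this order. Also, $M$ takes at most $4k+1\le K$ values, so $M\in\mathbb S_K$.

For each strong–weak pair,
$$
\mathbb E(M_{ij}-\theta_{ij})^2=h^2\beta^3\big(1-(1-\beta)^3\big)\le3h^2\beta^4.
$$
Hence
$$
\mathbb E\,d(\theta,\mathbb S_K)^2\le6n_1n_2h^2\beta^4.\tag{13}
$$

**A cumulant bound.** Fix a strong–weak pair $e_0$ and let $x=X_{e_0}$. For a multi-index $\alpha$ on the strong–weak pairs, let $\kappa_\alpha$ be the joint cumulant of $x$ and of $\alpha_e$ copies of each $X_e$. Equivalently,
$$
\mathbb E\big[xe^{\langle\tau,X\rangle}\big]=\mathbb E\big[e^{\langle\tau,X\rangle}\big]\sum_\alpha\kappa_\alpha\frac{\tau^\alpha}{\alpha!}.
$$
Comparing coefficients shows that every polynomial $\Phi$ satisfies
$$
\mathbb E[x\Phi(X)]=\sum_\alpha\frac{\kappa_\alpha}{\alpha!}\,\mathbb E[\partial^\alpha\Phi(X)].\tag{14}
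$$

Given $X$, the counts at position $(i,j)$ are Poisson with means $\lambda\theta_{ij}$ and $\lambda(1-\theta_{ij})$, and all counts are independent. Let $\pi_X$ be their joint mass function. For small $\tau,\tau'$, a direct computation gives
$$
\sum_{\text{counts}}\frac{\pi_{X+\tau}\,\pi_{X+\tau'}}{\pi_X}=\exp\Big(\sum_e\iota_e\tau_e\tau'_e\Big),\qquad\iota_e=\frac{2\lambda}{\theta_e(1-\theta_e)}\le11\lambda.
$$
The factor $2$ accounts for the two positions $(i,j)$ and $(j,i)$. Differentiating at zero shows that the variables $S_\alpha=\partial^\alpha\pi_X/\pi_X$ are orthogonal given $X$, with
$$
\mathbb E[S_\alpha^2\mid X]\le\alpha!\,(11\lambda)^{|\alpha|}.
$$

Let $f$ be a polynomial of degree at most $D$ in the counts. Then $\Phi(X)=\mathbb E[f\mid X]$ is a polynomial of degree at most $D$, and $\partial^\alpha\Phi(X)=\mathbb E[fS_\alpha\mid X]$. By (14) and the Cauchy–Schwarz inequality,
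$$
\mathbb E[xf]^2\le\Gamma\,\mathbb E[f^2],\qquad\Gamma=\sum_{|\alpha|\le D}\frac{\kappa_\alpha^2}{\alpha!}(11\lambda)^{|\alpha|}.
$$
Consequently,
$$
\mathbb E(f-x)^2\ge\mathbb Ex^2-\Gamma\ge h^2\beta^3/8-\Gamma.\tag{15}
$$

**Counting the nonzero cumulants.** The term $\alpha=0$ vanishes. For $t\ge1$,
$$
\sum_{|\alpha|=t}\frac{\kappa_\alpha^2}{\alpha!}=\frac1{t!}\sum_{e_1,\dots,e_t}\kappa(X_{e_0},\dots,X_{e_t})^2.
$$
A set of $t+1$ elements has at most $(t+1)^t$ partitions. The moment–cumulant formula therefore bounds each of these cumulants in absolute value by $(t+1)^{2t}h^{t+1}$.

A nonzero cumulant must meet two conditions.

1. Every latent variable that occurs in $X_{e_0},\dots,X_{e_t}$ occurs in at least two of them. Otherwise, by centering, every term of the moment–cumulant formula vanishes. Thus at most $(t+1)/2$ distinct rows occur, and the same bound holds for columns and for blocks $(p,q)$.
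2. The bipartite graph on groups whose edges are these blocks is connected. Otherwise, the variables split into two independent families. Thus at most $(t+1)/2+1$ groups occur.

There are at most $(t+1)^{4t}$ patterns of equalities among the rows, columns, row groups and column groups. Fix such a pattern. Since $e_0$ is given, it remains to choose at most $(t-1)/2$ groups, and then at most $t-1$ rows and columns inside their groups. This leaves at most $(b\sqrt k)^{t-1}$ choices.

Put $\omega=11\lambda h^2(D+1)^8b\sqrt k$. Our choice of $h$ gives $\omega\le\beta^3/32$. Since $b\sqrt k\ge1$,
$$
\Gamma\le\sum_{t=1}^D(11\lambda)^t(t+1)^{8t}h^{2t+2}(b\sqrt k)^{t-1}\le h^2\sum_{t\ge1}\omega^t\le\frac{h^2\beta^3}{16}.
$$

**Conclusion.** By (15), each of the $2n_1n_2$ entries between the two sides has mean squared error at least $h^2\beta^3/16$. Together with (13), this yields
$$
\mathbb E\|\hat\theta-\theta\|^2-A\,\mathbb E\,d(\theta,\mathbb S_K)^2\ge2n_1n_2h^2\beta^3\Big(\frac1{16}-3A\beta\Big)\ge\frac{c\,n\sqrt k}{A^6D^8\lambda}.
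$$
Finally, $\sqrt k\ge c\min\{\sqrt K,(n\lambda)^{1/5}\}$. ∎

## Appendix E. Concentration of the noise

We prove Lemma A.1 using the matrix Bernstein inequality [18, Theorem 1.6]. Let $S_a$ be independent centered $d_1\times d_2$ matrices with $\|S_a\|_{\rm op}\le R$, and let $\sigma^2$ bound the operator norms of $\sum_a\mathbb ES_aS_a^\top$ and $\sum_a\mathbb ES_a^\top S_a$. Then
$$
\mathbb P\Big(\Big\|\sum_aS_a\Big\|_{\rm op}\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{\sigma^2+Rt/3}\Big).
$$
All dimensions below are at most $n^2$. The norm is therefore at most $C\ell(\sigma+R)$, except with probability $(2n)^{-20}$. Each bound below is meant with this failure probability.

**Condition (Z1).** The sum has at most $b^2$ terms, each bounded by $s$. It is thus at most $C\ell sb$ in absolute value.

**Condition (Z2).** Write $W_{I\cdot}\Pi_I=\sum_{i\in I,\,j}W_{ij}\,\mathbf e_i(\Pi_I\mathbf e_j)^\top$, with $\mathbf e_i$ the coordinate vectors. We may take $R=s$ and $\sigma^2=s(r+\operatorname{rank}\Pi_I)$. Since $r\ge s\sqrt K$,
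$$
\|W_{I\cdot}\Pi_I\|_{\rm op}^2\lesssim\ell^2(sr+sKL\ell+s^2)\lesssim L\ell^3sr\sqrt K.
$$

**Condition (Z3).** Take $X_{IJ}=\operatorname{vec}(W_{IJ})\operatorname{vec}(W_{IJ})^\top$, whose diagonal entries are at most $s^2$. For $(I,J)\in\mathcal E_{r,r'}$, the corresponding block of $\mathcal T(X)$ is $\alpha_I^{-1/2}H_{IJ}$. Here $H_{IJ}$ is $W_{IJ}\otimes W_{IJ}$ with the entries $((i,i),(j,j))$ set to zero.

The matrices $H_{IJ}$ are independent and centered. The removed entries form a submatrix, so $\|H_{IJ}\|_{\rm op}\le2\|W_{IJ}\|_{\rm op}^2$. Applying the Bernstein inequality to $W_{IJ}$ and using $s\le r'$, we get
$$
\|H_{IJ}\|_{\rm op}\le C\ell^2sr'.\tag{16}
$$

Each nonzero entry of $H_{IJ}$ is a product of two distinct noise variables. Two entries are therefore uncorrelated unless they involve the same two variables. In row $(i,i')$ of $\mathbb EH_{IJ}H_{IJ}^\top$, only the columns $(i,i')$ and $(i',i)$ can thus be nonzero, and each of these entries is at most $s^2r'^2$. The same reasoning applies to the transpose, and gives
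$$
\|\mathbb EH_{IJ}H_{IJ}^\top\|_{\rm op}\le2s^2r'^2,\qquad\|\mathbb EH_{IJ}^\top H_{IJ}\|_{\rm op}\le2s^2r^2.
$$

By the definition of $\alpha_I$ and by (3),
$$
\sum_{J:(I,J)\in\mathcal E_{r,r'}}\alpha_I^{-1}\le1,\qquad\sum_{I:(I,J)\in\mathcal E_{r,r'}}\alpha_I^{-1}\le r'/r.
$$
Both variance matrices of $\mathcal T(X)$ are block diagonal, so we may take $\sigma^2=2s^2r'^2$. Moreover, $\alpha_I\ge1$ on the envelope.

It remains to truncate. Replace $H_{IJ}$ by zero when (16) fails, and recenter it. This does not increase the variance matrices. Since always $\|H_{IJ}\|_{\rm op}\le2s^2n^2$, the total recentering has norm at most $2s^2n^4(2n)^{-20}\le sr'$.

The Bernstein inequality now applies with $R\lesssim\ell^2sr'$. On the event that (16) holds for every block, it gives
$$
\|\mathcal T(X)\|_{\rm op}\lesssim\ell^3sr'.
$$

The same arguments apply to $W^\top$ and $F^\top$. Fewer than $(2n)^{10}$ events are involved in total. For $C_0$ large enough, a union bound proves Lemma A.1. ∎
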